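# Piecewise-Stationary Bandits with Knapsacks of Unknown Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study piecewise-stationary Bandits with Knapsacks (Bwk) when a budget is revealed only by running out. Suppose there are $d$ resources, all mean rewards and consumptions lie in $[\eta_{\min},\eta_{\max}]$, and $\Lambda=\ln(\eta_{\max}/\eta_{\min})$. We determine the optimal competitive ratio against the *dynamic benchmark*. If the resources have a common unknown budget, we find the ratio exactly. It equals $1+2\Lambda$ for one resource and is asymptotic to $2d\Lambda$ for fixed $d$. If $k<d$ budgets are unknown and the others are known, the ratio is $(k+2+o(1))\Lambda^{k+1}/(\ln\Lambda)^k$. If all $d$ are unknown, it is $\Theta(\Lambda^d)$. Our algorithms use bandit feedback and know neither the horizon nor the change points. Our lower bounds hold with one arm and full feedback.

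## 1 Introduction

In Bwk, a decision maker (DM) repeatedly pulls arms that earn random rewards and consume random amounts of limited resources (Badanidiyuru et al. (2018)). Applications include pricing, advertising and inventory allocation. The model has been extended to adversarial outcomes (Immorlica et al. (2019); Kesselheim and Singla (2020); Braverman et al. (2026)) and to nearly stationary ones (Liu et al. (2022); Fikioris and Tardos (2023)). In all these works, the budgets are given to the DM.

Zhang and Cheung (2024) introduce piecewise-stationary Bwk. For $d$ resources with a common budget $B$, they obtain a competitive ratio (CR) of $O(d\log(\eta_{\max}/\eta_{\min}))$ against a dynamic benchmark. Their DM knows neither the horizon, the change points nor the means. It knows the range $[\eta_{\min},\eta_{\max}]$, which they argue is necessary, and it knows $B$, which their algorithm divides into reserves. We ask about this remaining input: *what is it worth to know the budget?* Inventory records can be wrong, and a supplier's capacity or a service quota may not be disclosed until it is reached. In such cases the DM cannot set reserves.

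Unknown capacities have been studied in other models. Disser et al. (2017) pack known items into one knapsack of unknown size. Udwani (2021) studies Adwords with unknown budgets, where each action charges one advertiser and the CR is a constant. Balseiro et al. (2022) consider known budgets and an unknown horizon. To our knowledge, no CR was known for Bwk with unknown budgets, and the multi-resource question had not been considered even with full feedback (see Appendix A).

**Our contributions.** On **modeling** (Section 2), we allow any subset of the budgets to be hidden. On **algorithm design** (Sections 3.1 and 4.1), we replace reserves by randomly drawn prices. On **performance guarantee** (Sections 3.2, 4.2 and 4.4), we prove upper and lower bounds that give the following table, for fixed $d$ and $\Lambda\to\infty$.

| What the DM knows about the budgets | Optimal CR |
|---|---|
| All of them (baseline) | $(2+o(1))\Lambda$ |
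| Only that they are equal | $(2d+o(1))\Lambda$, given exactly by (2) |
| All but $k$ of them, $1\le k<d$ | $(k+2+o(1))\Lambda^{k+1}/(\ln\Lambda)^k$ |
| Nothing | $\Theta(\Lambda^d)$ |

With one resource, the budget is not needed. With two, hiding one budget almost squares the CR, and hiding the second costs only a further factor $\Theta(\ln\Lambda)$. Knowing that the budgets are equal is worth much more than knowing all but one of them. Finally, the factor $d$ in the bound of Zhang and Cheung (2024) is avoidable when $B$ is known, but is optimal when $B$ is unknown.

## 2 Model

### 2.1 Problem formulation

**Problem dynamics.** There are $T$ rounds, a set $\mathcal K$ of arms, a null arm with zero outcomes, and budgets $B_1,\dots,B_d>0$. In round $t$ the DM pulls $a_t$ and observes its reward $R_t(a_t)\in[0,1]$ and consumption $C_t(a_t)\in[0,1]^d$. Outcomes are independent across rounds. Their means $r_t(a),c_t(a)$ are constant on each of $L$ intervals, called pieces. The instance, including the budgets, is fixed in advance.

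Let $Z_{t,i}=\sum_{s\le t}C_{s,i}(a_s)$. A *stock-out* occurs in the first round in which $Z_{t,i}>B_i$ for some $i$. As usual in Bwk, that pull is void and the process ends. Let $\tau$ be that round, or $T$ if there is no stock-out. The total reward satisfies
$$\mathrm{REW}\ge S-1,\qquad S:=\sum_{t\le\tau}R_t(a_t).$$

The DM is not told $T$, $L$, the change points or the means. We consider two settings.

- **Common unknown budget.** The DM knows that $B_1=\dots=B_d$, but not the common value $B$.
- **$k$ unknown budgets.** The DM knows $B_{k+1},\dots,B_d$ and nothing about $B_1,\dots,B_k$.

**Goal and benchmark.** Let $\mathcal X=\{x\in\mathbb R_{\ge0}^{\mathcal K}:\sum_a x(a)\le1\}$, and extend $r_t,c_t$ linearly to $\mathcal X$. We use the fluid benchmark of Zhang and Cheung (2024), which knows the budgets:
$$\mathrm{opt(FA)}=\max\Big\{\sum_{t=1}^T r_t(x_t):\ x_t\in\mathcal X,\ \ \sum_{t=1}^T c_{t,i}(x_t)\le B_i\ \ \forall i\Big\}.$$
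By averaging, there is an optimal solution $(x_t^*)$ that is constant on each piece. An algorithm has competitive ratio CR if, on every instance,
$$\mathbb E[\mathrm{REW}]\ge \mathrm{opt(FA)}/\mathrm{CR}-\mathrm{Reg}.$$
Here Reg does not depend on the budgets, and is $o(T)$ for fixed $L,|\mathcal K|,d,\eta_{\min},\eta_{\max}$.

### 2.2 Assumptions, limitations and discussions

**Assumption 2.1.** There are known constants $0<\eta_{\min}<\eta_{\max}\le1$ with $r_t(a),c_{t,i}(a)\in[\eta_{\min},\eta_{\max}]$ for all $t,i$ and $a\in\mathcal K$.

This is the range assumption of Zhang and Cheung (2024), applied to each resource. We write $\kappa=\eta_{\max}/\eta_{\min}$ and $\Lambda=\ln\kappa$. The notation $\tilde O$ hides factors polylogarithmic in $d,\kappa,|\mathcal K|,T$.

Our results have three limitations. First, they hold in expectation, while those of Zhang and Cheung (2024) hold with high probability. Proposition 4.4 shows that this is unavoidable. Second, we do not optimize Reg, which is linear in $\kappa$. Third, when all $d\ge2$ budgets are unknown, we find the order of the CR but not its leading constant.

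### 2.3 High-level idea of our algorithms

**Pricing the resources.** We post prices $p_t\in\mathbb R^d_{\ge0}$ and let an unconstrained bandit learner maximize reward minus payment. The learner is a version of Exp3-SIX (Neu (2015)). The next lemma is proved in Appendix B.

**Lemma 2.2.** *Suppose $p_t$ is determined before round $t$, and $\|p_t\|_1\le P$ for a known $P\ge1$. There is a learner, not using $T$ or $L$, and a random variable $\Delta\ge0$ with $\mathbb E[\Delta]=\tilde O(PL\sqrt{|\mathcal K|T})$, such that*
$$\sum_{t\le\tau}\big(R_t(a_t)-p_t\cdot C_t(a_t)\big)\ \ge\ \sum_{t\le\tau}\big(r_t(x_t)-p_t\cdot c_t(x_t)\big)-\Delta\tag{1}$$
*simultaneously for all sequences $(x_t)$ in $\mathcal X$ that are constant on each piece.*

**Choosing the prices.** A resource is well priced if the benchmark would pay a moderate fraction of opt(FA) for it. The price is then low enough for the benchmark to remain profitable, and high enough that exhausting the resource earns a large reward. The logarithm of such a price lies in a range of length $O(\Lambda)$, *whatever the budget is*. Guessing $d$ prices therefore costs a factor $O(\Lambda^d)$.

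For known budgets, we raise the prices as stock is used, which loses one factor of order $\Lambda$ in total. Once this loss is accepted, each guessed price may be too low by a factor of almost $\Lambda$ at no further cost. Each guess then succeeds with probability of order $(\ln\Lambda)/\Lambda$.

## 3 Warm-up: A common unknown budget

### 3.1 RAndom Pricing (RAP) algorithm

Define
$$D=\frac{d\kappa}{\kappa+d-1}\in[1,\kappa],\qquad c^*=1+D\ln\kappa+d\ln\frac{\kappa}{D},\tag{2}$$
and the continuous nondecreasing function
$$\psi(\lambda)=\begin{cases}1/\kappa,&0\le\lambda\le D/\kappa,\\ \lambda/D,&D/\kappa\le\lambda\le D,\\ \dfrac{\lambda\kappa}{d\kappa-(d-1)\lambda},&D\le\lambda\le\kappa.\end{cases}$$
Note that $\psi(\lambda)\le\max\{1/\kappa,\lambda\}$. Since $(d-1)(\kappa-D)/\kappa=D-1$,
$$\int_0^\kappa\frac{d\lambda}{\psi(\lambda)}=D+D\ln\kappa+d\ln\frac\kappa D-(D-1)=c^*.$$

**Algorithm 1** (RAP)

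1. Draw $\lambda\in[0,\kappa]$ with density $1/(c^*\psi(\lambda))$.
2. Run the learner of Lemma 2.2 with $P=\kappa$ and $p_t=(\lambda/d,\dots,\lambda/d)$ until the process ends.

### 3.2 Performance guarantee of RAP

**Theorem 3.1.** *With a common unknown budget, for every $\epsilon\in(0,1)$, RAP satisfies*
$$\mathbb E[\mathrm{REW}]\ge\frac{1-2\epsilon}{c^*}\,\mathrm{opt(FA)}-\tilde O\Big(\big(d+\tfrac1\epsilon\big)\kappa L\sqrt{|\mathcal K|T}\Big).$$
*In particular, RAP has competitive ratio $c^*$.*

RAP does not use $\epsilon$, so the last statement follows by taking $\epsilon=T^{-1/4}$ and using $\mathrm{opt(FA)}\le T$.

*Remark* 3.2 (Comparing with online knapsack problems). For $d=1$ we have $c^*=1+2\Lambda$. This is the optimal ratio of Zhou et al. (2008) for reward-consumption ratios in $[1/\kappa,\kappa]$, where the DM knows $B$ and sees each outcome before acting.

### 3.3 Analysis

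Fix $\lambda$. Let $s=\sum_{t\le\tau}r_t(a_t)$ and $z_i=\sum_{t\le\tau}c_{t,i}(a_t)$. Let $\bar z$ and $z_{\max}$ be the average and the maximum of the $z_i$. Put
$$\xi=\max\Big\{|S-s|,\ \max_i|Z_{\tau,i}-z_i|\Big\},\qquad \Delta'=\Delta+(1+\kappa)\xi.$$
The Azuma-Hoeffding inequality for the stopped martingales gives $\mathbb E[\xi]=\tilde O(\sqrt T)$. Hence $\mathbb E[\Delta']=\tilde O(\kappa L\sqrt{|\mathcal K|T})$.

**Claim 1.** $s\ge\psi(\lambda)z_{\max}-d\Delta'$.

*Proof.* By Assumption 2.1, each of $s,z_1,\dots,z_d$ is at least $1/\kappa$ times any other. This proves the claim on the first branch of $\psi$. Together with (1) for $x_t=0$, it also gives
$$s+\Delta'\ge\lambda\bar z\ge\frac\lambda d\Big(z_{\max}+\frac{d-1}{\kappa}\max\{z_{\max},s\}\Big).$$
Using $z_{\max}$ in the maximum gives the second branch. Using $s$, and dividing by $1-\frac{\lambda(d-1)}{d\kappa}\ge\frac1d$, gives the third. $\square$

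For $\mu\ge0$, define
$$F(\mu)=\sum_{t=1}^T\max_{x\in\mathcal X}\Big(r_t(x)-\frac\mu d\sum_i c_{t,i}(x)\Big).$$
This function is convex and nonincreasing, and vanishes for $\mu\ge\kappa$. Let $Q$ be minus its right derivative. Then $Q$ is nonincreasing and $0\le Q\le T\eta_{\max}$.

**Claim 2.** For every $\lambda'>\lambda$, we have $z_{\max}\ge\min\{B-\xi,\ Q(\lambda')-\Delta'/(\lambda'-\lambda)\}$.

*Proof.* After a stock-out, $z_{\max}\ge B-\xi$. Otherwise $\tau=T$, and (1) gives $s-\lambda\bar z\ge F(\lambda)-\Delta'$. By definition of $F$, we also have $s-\lambda'\bar z\le F(\lambda')$. Subtracting,
$$(\lambda'-\lambda)\bar z\ge F(\lambda)-F(\lambda')-\Delta'\ge(\lambda'-\lambda)Q(\lambda')-\Delta'.\qquad\square$$

**Proof of Theorem 3.1.** Weak duality gives $\mathrm{opt(FA)}\le\mu B+F(\mu)$ for all $\mu\ge0$. At $\mu=\inf\{y\ge0:Q(y)\le B\}$, this reads
$$\mathrm{opt(FA)}\le\int_0^\kappa\min\{B,Q(y)\}\,dy.\tag{3}$$
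Using one arm for $\min\{T,B/\eta_{\max}\}$ fractional rounds is feasible for FA. Therefore the integrand in (3) is at most $\min\{B,T\eta_{\max}\}\le\kappa\,\mathrm{opt(FA)}$.

Take $\lambda'=(1+\epsilon)\lambda+\epsilon/\kappa$, so that $\psi(\lambda)\le(\lambda'-\lambda)/\epsilon$. Since $\mathrm{REW}\ge s-\xi-1$, Claims 1 and 2 give
$$\mathrm{REW}\ge\psi(\lambda)\min\{B,Q(\lambda')\}-(d+1+1/\epsilon)\Delta'-1.$$
By (3) and the bound on its integrand, the expectation of the first term is
$$\frac1{(1+\epsilon)c^*}\int_{\epsilon/\kappa}^{\kappa}\min\{B,Q(y)\}\,dy\ \ge\ \frac{1-\epsilon}{(1+\epsilon)c^*}\,\mathrm{opt(FA)}.$$
Finally, $(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$. $\square$

## 4 General setting: $k$ unknown budgets

### 4.1 RAndom Pricing with Inventory Monitoring (RAP-IM) algorithm

The logarithms of the possible reward-consumption ratios form a polytope. For $v\in\mathbb R^j$, define
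$$\mathrm{sp}(v)=\max\{0,v_1,\dots,v_j\}-\min\{0,v_1,\dots,v_j\},\qquad \mathcal P_j(y)=\{v\in\mathbb R^j:\mathrm{sp}(v)\le y\}.$$
We use two facts.

- **(F1)** $\mathcal P_j(y)$ has volume $(j+1)y^j$. To see this, split it according to which of $0,v_1,\dots,v_j$ is smallest. Each part is a unimodular image of $[0,y]^j$.
- **(F2)** Lowering each coordinate by an amount in $[0,m]$ increases sp by at most $m$.

**Algorithm 2** (RAP-IM), with parameters $\epsilon\in(0,1/2]$ and $m>0$

1. If $k=d$, draw $v$ uniformly from $\mathcal P_d(\Lambda+m)$ and set $\Gamma=1$.
2. If $k<d$, draw a uniform point of $\mathcal P_{k+1}(\Lambda+m)$ and let $v$ be its first $k$ coordinates. Set
$$[w_-,w_+]=\{w:(v,w)\in\mathcal P_{k+1}(\Lambda+m)\},\qquad\Gamma=w_+-w_-+\ln(1+d/\epsilon).$$
3. For $i\le k$, use the constant price $p_{t,i}=(\epsilon/d)e^{v_i}$.
4. For $i>k$, use the price $p_{t,i}=\phi_i(Z_{t-1,i})$, where
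$$\phi_i(z)=(\epsilon/d)\exp\big(w_-+\Gamma\min\{z/B_i,1\}\big).$$
5. Run the learner of Lemma 2.2 with $P=2d\kappa e^m$ until the process ends.

In all cases $\Gamma\ge1$. Since $v_i,w_+\le\Lambda+m$, each price is at most $2\kappa e^m$, so the choice of $P$ is valid.

### 4.2 Performance guarantee of RAP-IM

**Theorem 4.1.** *Fix $d$. With $k$ unknown budgets, RAP-IM achieves $\mathrm{Reg}=\tilde O(\kappa L\sqrt{|\mathcal K|T})$ and the following ratios.*

*(a) If $0\le k<d$, take $\epsilon=1/\ln\Lambda$ and $m=\ln(\epsilon\Lambda/d)$. As $\Lambda\to\infty$,*
$$\mathrm{CR}=(k+2+o(1))\frac{\Lambda^{k+1}}{(\ln\Lambda)^k}.$$

*(b) If $k=d$, take $\epsilon=1/2$ and $m=d$. For every $\Lambda$,*
$$\mathrm{CR}=2d(d+1)e^d(1+\Lambda/d)^d.$$

*Remark* 4.2 (Known $L$). If $L$ is known, it can be replaced by $\sqrt L$ in Theorems 3.1 and 4.1 (see Appendix B).

### 4.3 Analysis

Let $V=\mathrm{opt(FA)}$, $C_i^*=\sum_tc_{t,i}(x_t^*)\le B_i$ and $u_i=\ln(V/C_i^*)$. The positive numbers $V,C_1^*,\dots,C_d^*$ are within a factor $\kappa$ of one another, so $u\in\mathcal P_d(\Lambda)$.

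Call $v$ *good* if $u_i-m\le v_i\le u_i$ for all $i\le k$. The good vectors form a cube of volume $m^k$. By (F2), this cube lies in the support of $v$, and a good $v$ satisfies
$$w_-\le u_i\le w_+\qquad\text{for all }i>k.\tag{4}$$

**Claim 3.** If $v$ is good, then
$$S\ge V\cdot\min\Big\{\frac{\epsilon e^{-m}}d,\ \frac{1-\epsilon}\Gamma\Big\}-P-\Delta.$$

*Proof.* Let $\Pi=\sum_{t\le\tau}p_t\cdot C_t(a_t)$ be the total payment. For $i>k$, monotonicity of $\phi_i$ and $C_{t,i}\le1$ give
$$\int_{Z_{t-1,i}}^{Z_{t,i}}\phi_i(z)\,dz\le p_{t,i}C_{t,i}(a_t)+\phi_i(Z_{t,i})-\phi_i(Z_{t-1,i}).$$
Moreover, $\int_0^z\phi_i\ge B_i(\phi_i(z)-\phi_i(0))/\Gamma$. Summing over rounds and resources,
$$\Pi\ge\sum_{i\le k}p_{1,i}Z_{\tau,i}+\frac1\Gamma\sum_{i>k}B_i\big(\phi_i(Z_{\tau,i})-\phi_i(0)\big)-P.\tag{5}$$
Inequality (1) with $x_t=0$ gives $S\ge\Pi-\Delta$. There are three cases.

*A resource $i\le k$ runs out.* Its term in (5) is at least $(\epsilon/d)e^{u_i-m}C_i^*=\epsilon e^{-m}V/d$.

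*A resource $i>k$ runs out.* By (4),
$$\phi_i(B_i)-\phi_i(0)=(1+\epsilon/d)e^{w_+}-(\epsilon/d)e^{w_-}\ge e^{u_i}.$$
Its term in (5) is therefore at least $V/\Gamma$.

*No resource runs out.* Then $\tau=T$. Since $v$ is good and (4) holds, $p_{1,i}C_i^*\le\epsilon V/d$ for every $i$. Prices are nondecreasing, so
$$\sum_tp_t\cdot c_t(x_t^*)\le\epsilon V+\sum_{i>k}B_i\big(\phi_i(Z_{T,i})-\phi_i(0)\big).$$
Applying (1) with $x_t=x_t^*/\Gamma$, and then (5), gives
$$S\ge\Pi+\frac1\Gamma\Big(V-\sum_tp_t\cdot c_t(x_t^*)\Big)-\Delta\ge\frac{(1-\epsilon)V}\Gamma-P-\Delta.\qquad\square$$

**Proof of Theorem 4.1.** We use Claim 3 when $v$ is good and $\mathrm{REW}\ge0$ otherwise. The additive loss is at most $\mathrm{Reg}=P+\mathbb E[\Delta]+1$, which has the stated order.

For (b), $v$ is good with probability $d^d/((d+1)(\Lambda+d)^d)$ by (F1). The minimum in Claim 3 is $e^{-d}/(2d)$. Multiplying the two proves (b).

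For (a), we have $w_+-w_-=2(\Lambda+m)-\mathrm{sp}(v)\ge\Lambda$. Since $\epsilon e^{-m}/d=1/\Lambda$, the minimum in Claim 3 is $(1-\epsilon)/\Gamma$. By (F1), the density of $v$ is
$$\frac{w_+-w_-}{(k+2)(\Lambda+m)^{k+1}}.$$
For $k=0$ this expression equals 1 and $v$ is always good. Integrating over the good cube,
$$\mathbb E[\mathrm{REW}]\ge\frac{(1-\epsilon)\,m^k\,V}{(k+2)(\Lambda+m)^{k+1}\big(1+\ln(1+d/\epsilon)/\Lambda\big)}-\mathrm{Reg}.$$
Since $m=(1+o(1))\ln\Lambda$, part (a) follows. $\square$

### 4.4 Lower bounds on competitive ratio

The following results are proved in Appendix C.

**Theorem 4.3.** *Every online algorithm satisfies the following bounds, even with one arm whose deterministic outcome is shown before each decision.*

*(a) With a common unknown budget, $\mathrm{CR}\ge c^*$.*

*(b) With $k<d$ unknown budgets, $\mathrm{CR}\ge(k+2-o(1))\Lambda^{k+1}/(\ln\Lambda)^k$ as $\Lambda\to\infty$.*

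*(c) With $d$ unknown budgets, $\mathrm{CR}\ge(d+1)(\Lambda/d)^d$.*

In the instances for (b) and (c), all budgets lie in a known interval $[n/\kappa,n\kappa]$. These two bounds therefore persist if the DM has estimates of the budgets that are accurate to a factor $\kappa$.

For one resource, knowing $B$ does not improve the CR in expectation. It is, however, necessary for a high-probability guarantee.

**Proposition 4.4.** *Let $d=1$ with $B$ unknown, and let $M\ge1$ be an integer. Every algorithm has instances with $L\le M+1$, arbitrarily large $T$ and $\mathrm{opt(FA)}=\Theta(T)$, on which*
$$\Pr\big[\mathrm{REW}>\kappa^{-2/M}\mathrm{opt(FA)}\big]\le\frac1{M+1}.$$

Taking $M=1$ shows that no ratio below the trivial $\kappa^2$ can be guaranteed with probability above $1/2$.

## References

- B. Awerbuch, Y. Azar, S. Plotkin. Throughput-competitive on-line routing. FOCS, 1993.
- A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. *JACM*, 2018.
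- S. Balseiro, C. Kroer, R. Kumar. Online resource allocation under horizon uncertainty. arXiv:2206.13606, 2022.
- M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.
- N. Buchbinder, J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 2009.
- W. C. Cheung, W. Ma, D. Simchi-Levi, X. Wang. Inventory balancing with online learning. *Management Science*, 2022.
- Y. Disser, M. Klimm, N. Megow, S. Stiller. Packing a knapsack of unknown capacity. *SIAM J. Discrete Math.*, 2017.
- R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.
- S. Eren, C. Maglaras. Monopoly pricing with limited demand information. *J. Revenue Pricing Manag.*, 2010.
- G. Fikioris, É. Tardos. Approximately stationary bandits with knapsacks. COLT, 2023.
- N. Immorlica, K. Sankararaman, R. Schapire, A. Slivkins. Adversarial bandits with knapsacks. FOCS, 2019.
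- T. Kesselheim, S. Singla. Online learning with vector costs and bandits with knapsacks. COLT, 2020.
- S. Liu, J. Jiang, X. Li. Non-stationary bandits with knapsacks. NeurIPS, 2022.
- W. Ma, D. Simchi-Levi, C.-P. Teo. On policies for single-leg revenue management with limited demand information. *Operations Research*, 2021.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
- R. Udwani. Adwords with unknown budgets and beyond. arXiv:2110.00504, 2021.
- X. Zhang, W. C. Cheung. Piecewise-stationary bandits with knapsacks. NeurIPS, 2024.
- Y. Zhou, D. Chakrabarty, R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. WINE, 2008.

## A Comparison with existing literature

**Random prices.** Logarithmically distributed thresholds are classical in online search (El-Yaniv et al. (2001)) and price skimming (Eren and Maglaras (2010); Ma et al. (2021)). For $d=1$, RAP carries this idea to bandit feedback. Our lower bounds build on the increasing-price sequences used in that literature. Immorlica et al. (2019) guess the optimum at random with known budgets, and Udwani (2021) uses random bid prices with unknown ones.

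**Increasing prices.** Exponential prices for known budgets come from Awerbuch et al. (1993), Zhou et al. (2008) and Buchbinder and Naor (2009). Cheung et al. (2022) combine inventory-dependent prices with learning. The case $k=0$ of Theorem 4.1 uses only these ideas, and we include it as a baseline.

**What is new.** Our main results concern several resources. They are the exact ratio (2), the joint use of guessed and increasing prices that saves the factor $(\ln\Lambda)^k$, and the multi-resource lower bounds in Theorem 4.3.

## B Auxiliary results: proof of Lemma 2.2

We follow the implicit-exploration argument of Neu (2015). For the analysis, let the learner continue until round $T$. Let $A=|\mathcal K|+1$, and define
$$\ell_t(a)=\frac{1-R_t(a)+p_t\cdot C_t(a)}{1+P}\in[0,1]$$
for all arms, including the null arm. Let $\bar\ell_t(a)$ be its mean given the past.

The learner uses phases of lengths $n=2,4,8,\dots$. In each phase it starts from the uniform distribution and sets $\gamma=\sqrt{\hat L/(An)}$. Here $\hat L=1$, or $\hat L=L$ if $L$ is known. It draws $a_t\sim\pi_t$ and updates
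$$\hat\ell_t(a)=\frac{\ell_t(a)\mathbf 1(a_t=a)}{\pi_t(a)+\gamma},\qquad \pi_{t+1}(a)=\Big(1-\frac1n\Big)\frac{\pi_t(a)e^{-\gamma\hat\ell_t(a)}}{W_t}+\frac1{nA},$$
where $W_t=\sum_b\pi_t(b)e^{-\gamma\hat\ell_t(b)}$.

Fix an arm $a$ and an interval $I$ within a phase. Since $1/(nA)\le\pi_t(a)\le1$ and $(1-1/n)^n\ge1/4$,
$$-\sum_{t\in I}\ln W_t\le\gamma\sum_{t\in I}\hat\ell_t(a)+\ln(4nA).$$
Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $\pi_t(b)\hat\ell_t(b)\le1$, we get $\ln W_t\le-\gamma\,\pi_t\cdot\hat\ell_t+\frac{\gamma^2}2\sum_b\hat\ell_t(b)$. Also $\ell_t(a_t)=\pi_t\cdot\hat\ell_t+\gamma\sum_b\hat\ell_t(b)$. Hence
$$\sum_{t\in I}\ell_t(a_t)\le\sum_{t\in I}\hat\ell_t(a)+\frac{\ln(4nA)}\gamma+\frac{3\gamma}2\sum_b\sum_{t\in I}\hat\ell_t(b).\tag{6}$$

From $\ell_t(b)\le1$ and $y/(1+y)\le\ln(1+y)$, we have
$$e^{\gamma\hat\ell_t(b)}\le1+\gamma\ell_t(b)\mathbf 1(a_t=b)/\pi_t(b).$$
Thus $\exp(\gamma\sum_{t\in I}(\hat\ell_t(b)-\bar\ell_t(b)))$ has expectation at most 1. Let $\iota=\ln(8AT^3)$. By Markov's inequality and a union bound, with probability at least $1-1/T$,
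$$\sum_{t\in I}\big(\hat\ell_t(b)-\bar\ell_t(b)\big)\le\iota/\gamma\qquad\text{for all such }I\text{ and all }b.$$
On this event,
$$\sum_{t\in I}\big(\ell_t(a_t)-\bar\ell_t(a)\big)\le4\iota/\gamma+2\gamma A|I|.$$
If $\gamma A\le1$, this follows from (6) and $n\le2T$. Otherwise it is trivial.

Each phase, cut at $\tau$, consists of at most $L$ intervals on which $x_t$ is constant. Average the last bound over $a\sim x_t$, placing unused mass on the null arm, and sum over intervals and phases. The total is $O\big((\iota L/\sqrt{\hat L}+\sqrt{\hat L})\sqrt{AT}\big)$. Off the event, the total regret in losses is at most $T$. Multiplying by $1+P$ proves the lemma and Remark 4.2. $\square$

## C Proofs of the lower bounds

All constructions have the following form. An *item* is a positive vector, consisting of a reward and $d$ consumptions per unit, whose entries are within a factor $\kappa$ of one another. To *offer* an item is to run a piece in which the single arm's outcome is this vector, scaled to have largest entry $\eta_{\max}$.

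Budgets are proportional to a parameter $n\to\infty$. Every piece lasts $\lceil B_{\max}/\eta_{\min}\rceil$ rounds, where $B_{\max}$ is the largest budget in the construction. Thus $T=\Theta(n)$, and FA can take any budget-feasible amounts of the offered items.

The instances of a construction offer prefixes of one list of items, and agree on the known budgets. Once the algorithm's random seed is fixed, its actions on all these instances are prefixes of one *trajectory*. This is its run on the full list with the unknown budgets treated as infinite.

Give the instances $I$ weights of total mass $N$, and values $V_I=\Theta(n)$ with $V_I\le\mathrm{opt(FA)}$. Suppose that on every trajectory, the weighted sum of $\mathrm{REW}_I/V_I$ is at most $H$, where $N$ and $H$ do not depend on $n$. Averaging over seeds and using $\mathrm{Reg}=o(n)$ gives
$$\mathrm{CR}\ge N/H.\tag{7}$$

### C.1 Proof of Theorem 4.3(a)

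Choose $D/\kappa=\lambda_0<\dots<\lambda_M=\kappa$ and put $\rho_j=\psi(\lambda_j)$. Item $(j,i)$ has reward $\rho_j$. It consumes 1 of resource $i$ and $\max\{1,\rho_j\}/\kappa$ of each other resource. Offer these $J=d(M+1)$ items in nondecreasing order of $j$.

Instance $(j,B)$ has common budget $B$ and ends after the $d$ items of level $j$. Taking equal amounts of these items earns
$$V_{j,B}:=\frac{d\rho_jB}{1+(d-1)\max\{1,\rho_j\}/\kappa}=\lambda_jB.$$
Let $\ln(B/n)$ be uniform on $[0,W]$. Give level $j$ the weight $\lambda_j(1/\rho_j-1/\rho_{j+1})$, where $1/\rho_{M+1}:=0$.

Fix a trajectory. Let $X_l(B)$ be the number of units of the $l$-th item that it takes before a stock-out under budget $B$. A unit of level $j'$ earns $\rho_{j'}$ in every instance $(j,B)$ with $j\ge j'$. By telescoping,
$$\sum_j\Big(\frac1{\rho_j}-\frac1{\rho_{j+1}}\Big)\frac{\mathrm{REW}_{j,B}}B=\sum_{l=1}^J\frac{X_l(B)}B.$$

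Let $y_l$ be the number of units of the $l$-th item on the whole trajectory. Put $Y_0=n$ and $Y_l=\min\{ne^W,\max\{n,y_1,\dots,y_l\}\}$. Each item consumes one unit of some resource. Hence $X_l(B)\le\min\{y_l,B\}$, and $X_l(B)=0$ if $n\le B<Y_{l-1}$. Splitting the integral at $Y_l$,
$$\mathbb E_B\Big[\frac{X_l(B)}B\Big]\le\frac1W\int_{Y_{l-1}}^{ne^W}\frac{\min\{y_l,B\}}{B^2}\,dB\le\frac{\ln(Y_l/Y_{l-1})+1}W.$$
We may therefore take $H=1+J/W$. Letting $W\to\infty$ in (7),
$$\mathrm{CR}\ge\sum_j\lambda_j\Big(\frac1{\rho_j}-\frac1{\rho_{j+1}}\Big)=D+\sum_{j=1}^M\frac{\lambda_j-\lambda_{j-1}}{\psi(\lambda_j)}.$$
As the grid is refined, the right side tends to $\int_0^\kappa d\lambda/\psi(\lambda)=c^*$. $\square$

### C.2 Proof of Theorem 4.3(b)

Write $\langle b\rangle=\sum_ib_i$. Fix $g,h>0$, put $m=\ln\Lambda+gk$, and take $\Lambda>1$ large enough that $h\le m<\Lambda$. Let
$$\mathcal I=\big\{(b,\sigma)\in\mathbb Z^k\times\mathbb Z:\ (mb,\ h\sigma+g\langle b\rangle)\in\mathcal P_{k+1}(\Lambda)\big\}.$$
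As $(b,\sigma)$ ranges over $\mathbb Z^{k+1}$, the boxes $(mb,h\sigma+g\langle b\rangle)+[0,m)^k\times[0,h)$ tile $\mathbb R^{k+1}$. By (F2), those indexed by $\mathcal I$ cover $\mathcal P_{k+1}(\Lambda-m)$. By (F1),
$$|\mathcal I|\ge\frac{(k+2)(\Lambda-m)^{k+1}}{hm^k}.\tag{8}$$

Item $(b,\sigma)\in\mathcal I$ has reward $e^{h\sigma+g\langle b\rangle}$. It consumes $e^{mb_i}$ of resource $i\le k$ and 1 of each other resource. Offer the items in nondecreasing order of $\sigma$. Instance $(b,\sigma)$ ends after item $(b,\sigma)$, and has $B_i=ne^{mb_i}$ for $i\le k$ and $B_i=n$ for $i>k$. It has weight 1 and value $V_{b,\sigma}=ne^{h\sigma+g\langle b\rangle}$.

Fix a trajectory. Consider only the rounds that earn a positive reward in at least one instance. Suppose round $t$ takes $nq_t$ units of item $(b^t,\sigma^t)$. Since there is a known budget, $\sum_tq_t\le1$.

For $i\le k$, let $\beta^t_i$ be the least integer $\beta\ge-\Lambda/m$ with $Z_{t,i}\le ne^{m\beta}$. Round $t$ earns its reward in instance $(b,\sigma)$ only if $\sigma\ge\sigma^t$ and $b\ge\beta^t$. In particular, $\beta_i^t\le\Lambda/m$. Summing the geometric series over these instances,
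$$\sum_{(b,\sigma)\in\mathcal I}\frac{\mathrm{REW}_{b,\sigma}}{V_{b,\sigma}}\le\frac{\sum_tq_te^{g\langle b^t-\beta^t\rangle}}{(1-e^{-h})(1-e^{-g})^k}.\tag{9}$$

For every $\delta\in\mathbb Z^k$, we have
$$e^{g\langle\delta\rangle}\le1+\frac1\Lambda\sum_{i\le k}e^{m\delta_i}.$$
Indeed, if $\langle\delta\rangle>0$, then the largest coordinate $\delta_i$ is at least 1, and $g\langle\delta\rangle\le gk\delta_i\le m\delta_i-\ln\Lambda$. Next,
$$q_te^{m(b_i^t-\beta_i^t)}=\frac{Z_{t,i}-Z_{t-1,i}}{ne^{m\beta_i^t}}.$$
Over the rounds with a given value of $\beta_i^t$, these terms sum to at most 1. There are at most $2\Lambda/m+1$ such values. The numerator in (9) is therefore at most $1+k(2/m+1/\Lambda)=1+o(1)$.

Combining (7), (8) and (9),
$$\liminf_{\Lambda\to\infty}\ \mathrm{CR}\cdot\frac{(\ln\Lambda)^k}{\Lambda^{k+1}}\ge(k+2)\,\frac{1-e^{-h}}h\,(1-e^{-g})^k.$$
Letting $h\to0$ and $g\to\infty$ completes the proof. $\square$

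### C.3 Proof of Theorem 4.3(c)

Fix $h\in(0,\Lambda)$. For each $b\in\mathbb Z^d$ with $hb\in\mathcal P_d(\Lambda)$, item $b$ has reward 1 and consumes $e^{hb_i}$ of resource $i$. As in (8), there are at least $(d+1)(\Lambda-h)^d/h^d$ items. Offer them in nonincreasing order of $\langle b\rangle$. Instance $b$ ends after item $b$ and has $B_i=ne^{hb_i}$. It has weight 1 and value $V_b=n$.

Fix a trajectory, and let $ny_t$ be its cumulative reward after round $t$. Consider a round in which it takes item $b^t$. The quantity $Z_{t,i}/(ny_t)$ is a weighted average of $e^{hb_i}$ over the items taken so far, with weights that do not depend on $i$. All these items have $\langle b\rangle\ge\langle b^t\rangle$. By concavity of the logarithm,
$$\sum_{i=1}^d\ln(Z_{t,i}/n)\ge d\ln y_t+h\langle b^t\rangle.\tag{10}$$

Put $\beta_i^t=\lceil\ln(Z_{t,i}/n)/h\rceil$. If round $t$ earns its reward in instance $b$, then $\delta=b-\beta^t\in\mathbb Z^d_{\ge0}$ and $\langle b\rangle\le\langle b^t\rangle$. By (10), this implies $y_t\le e^{-h\langle\delta\rangle/d}$. Hence
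$$\sum_b\frac{\mathrm{REW}_b}n\le\sum_{\delta\in\mathbb Z^d_{\ge0}}\sum_t(y_t-y_{t-1})\mathbf 1\big(y_t\le e^{-h\langle\delta\rangle/d}\big)\le\sum_{\delta\in\mathbb Z^d_{\ge0}}e^{-h\langle\delta\rangle/d}=(1-e^{-h/d})^{-d}.$$
By (7),
$$\mathrm{CR}\ge(d+1)(\Lambda-h)^d\Big(\frac{1-e^{-h/d}}h\Big)^d.$$
Letting $h\to0$ completes the proof. $\square$

### C.4 Proof of Proposition 4.4

Put $\alpha=\kappa^{2/M}$. For $j=0,\dots,M$, offer an item with reward $\alpha^j/\kappa$ and consumption 1. Instance $j$ ends after item $j$ and has budget $n\alpha^{-j}$, so $\mathrm{opt(FA)}=n/\kappa$. Say that a trajectory *succeeds* on an instance if it earns more than $n/(\kappa\alpha)$.

Success on instance $j$ requires consuming more than $n\alpha^{-j-1}$ by the end of item $j$. In every instance $j'>j$, a stock-out has then already occurred, and the reward is at most $n\alpha^{j-j'}/\kappa\le n/(\kappa\alpha)$. Each trajectory thus succeeds on at most one of the $M+1$ instances. Some instance therefore has success probability at most $1/(M+1)$. $\square$
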